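\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf When Does a Synthetic Control Transfer to a New Outcome?\\[2mm]
\large A Korovkin Theorem and Convergence Rates for Causal Data Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without a pre-intervention period, synthetic control weights are fitted to one outcome, the reference, and applied to another, the target. Existing guarantees for these weights require the target to be essentially a linear combination of the reference outcomes. We determine exactly which targets the weights transfer to, in a nonlinear factor model with bounded latent states, $J$ independent donors and $T\gg\log J$ noisy reference periods. The weights are consistent for every continuous function of the shared factors, under every donor law that overlaps the treated unit, if and only if the reference profile of that unit is not a nontrivial mixture of profiles. For a twice continuously differentiable reference, this property on an open set of treated units implies a rate on an open dense subset. There, if the donor density is bounded above and below, the untuned estimator of the counterfactual mean has mean squared error $O(J^{-4/(4+d)}+\sqrt{\log J/T})$ for all $C^2$ targets, where $d$ counts only the latent coordinates that enter nonlinearly. The first term is minimax. Nonnegativity is what produces it: with a long analytic reference, least squares and ridge weights have worst-case error of order at least $(\log J)^{-4}$. Under Gaussian noise the second term is sharp up to a logarithm. An instrumented version of the weights improves it to $\log J/T$, which is minimax up to the logarithm.\\

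\noindent{\bf Keywords:} Causal Inference; Data Fusion; Synthetic Control; Nonlinear Factor Models; Korovkin Approximation
\end{abstract}

\section{Introduction}

An emergency intervention often begins at the same moment as the outcome it is meant to change. \citet{yang} give the example of a COVID-19 vaccination campaign in Chelsea, Massachusetts, which started as soon as vaccines were available. With no pre-intervention period, they fit synthetic control weights \citep{ag,adh} in a \emph{reference domain}, the vaccination rates of another sub-population, and carry the weights over to the \emph{target domain}. The basic question is how the two domains must be related for this transfer to be valid.

Their answer is that both outcomes should be linear in the same latent factors. The other guarantees we know for synthetic control weights without a distance penalty are of the same kind: the mean of the target must lie in, or be well approximated by, the linear span of the matched variables \citep{adh,ferman,ah}. This is plausible when the past of a variable is used to predict its future. It is much less plausible for two different variables, each with its own scale and its own saturation level. For nonlinear outcomes, the usual view is that synthetic controls suffer from interpolation bias and must be forced to use nearby donors \citep{al,tian}.

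We show that the weights can do this on their own. Suppose that the reference outcomes load on a scalar factor $\mu$ and on $\mu^2$. Weights that match the reference then match the first two moments of $\mu$. If they are nonnegative, they describe a distribution with variance zero, so they match every continuous function of $\mu$. This is the argument of \citet{korovkin} for positive linear operators. We develop it into a statistical theory of the transferred synthetic control, in a model with bounded latent states and independently sampled donors.

Our first result is a necessary and sufficient condition for a target to transfer under all overlapping donor laws (Theorem~\ref{thm:char}). All targets transfer exactly when the treated unit is an \emph{extreme point} of the reference domain. Our second result is that, for a $C^2$ reference and a donor density bounded above and below, consistency generically implies optimality. Under a curvature condition, and with a long enough reference domain, the unmodified estimator attains the minimax rate $J^{-4/(4+d)}$ over $C^2$ targets (Theorem~\ref{thm:rate}). That condition holds on an open dense subset of any open set of extreme points (Theorem~\ref{thm:generic}). In single-index models with sufficiently varied loadings, it holds at all interior points for every analytic link except the affine one (Theorem~\ref{thm:link}). Third, if the sign constraint is dropped or replaced by a ridge penalty, the worst-case rate for long analytic references is at best logarithmic (Theorem~\ref{thm:signed}). Finally, we determine the dependence on the number of reference periods up to a logarithm, with lower bounds under Gaussian noise (Theorem~\ref{thm:short}).

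The closest statistical work is on nonlinear factor models. \citet{feng}, \citet{athey} and \citet{deaner} find similar units through distances between outcome histories, following \citet{zlz}. \citet{deaner} attain the optimal Lipschitz rate up to logarithms, and \citet{feng} exploits higher smoothness by local principal components. These methods need no curvature. However, they require a bandwidth or a neighborhood size, and they localize in every latent coordinate. The synthetic control turns out to need no such choice, and latent factors that enter linearly, including reference-only factors, do not affect its exponent. \citet{liu} studies the set of counterfactuals generated by all matching weights for a fixed donor pool, and \citet{spruk} studies observed shocks outside the span of the matched factors.

Several ingredients are known. The link between Korovkin's theorem and representing measures is classical \citep{bl,ac}, as are quantitative versions based on second moments \citep{sm}. Noise in the matched outcomes is known to act as a ridge penalty \citep{fp,hirshberg}, and sign constraints are known to regularize sparse regression \citep{sh}. To our knowledge, the characterization for the synthetic control estimator, the passage from consistency to optimality, and the separation from signed weights are new.

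Section~\ref{sec:desc} describes the model. Section~\ref{sec:char} characterizes the targets that transfer, and Section~\ref{sec:rate} gives rates. Sections~\ref{sec:signed} and~\ref{sec:short} treat signed weights and short reference domains. Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Problem Description}
\label{sec:desc}

There are $J+1$ units, with $J\ge4$. Unit $1$ is treated in all periods of the target domain, and the donors $i=2,\dots,J+1$ are never treated. Let $Y_i^{(0)}$ and $Y_i^{(1)}$ be the potential outcomes averaged over the target periods. We observe $Y_1=Y_1^{(1)}$, and $Y_i=Y_i^{(0)}$ for the donors. The parameter of interest is $\psi_0=\E[Y_1^{(1)}-Y_1^{(0)}]$. For each unit we also observe reference outcomes $\bar F_i=(F_{i,1},\dots,F_{i,T})$, reference covariates $Z_i\in\R^{d_r}$ and target covariates $X_i\in\R^{d_t}$.

Each unit has latent factors $\mu_i\in\R^d$, $d\ge1$, which may act nonlinearly in both domains. It also has latent factors $W_i$, which act linearly and may be specific to the reference domain. We write $V_i=(Z_i,X_i,W_i)$ and call $\xi_i=(\mu_i,V_i)$ the \emph{state}. Any component of $V_i$ may be absent.

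\begin{assumption}[Nonlinear factor model]
\label{as:model}
The outcomes satisfy $Y_1^{(1)}=Y_1^{(0)}+\psi_0$ and
\begin{equation}
\label{eq:model}
\begin{aligned}
F_{i,t}&=f(\mu_i,\lambda_t)+\phi(\lambda_t)^\top Z_i+\tilde\theta(\lambda_t)^\top W_i+\epsilon_{i,t},\\
Y_i^{(0)}&=\gamma(\xi_i)+\eta_i,\qquad \gamma(\mu,V)=g(\mu)+\beta^\top V.
\end{aligned}
\end{equation}
\begin{enumerate}
\item \emph{(States).} The states lie in $\M\times\V$, a product of compact convex sets with nonempty interiors. The donor states are i.i.d.\ with law $P$. The treated state $\xi_1=(u,v)$ is fixed, with $v$ in the interior of $\V$.
\item \emph{(Reference noise).} Given the states, the vectors $(\lambda_t,\epsilon_{1,t},\dots,\epsilon_{J+1,t})$ are independent over $t$, $\lambda_t$ has a fixed law $\Lambda$, and $\epsilon_{i,t}$ has variance $\sigma^2(\xi_i)$, where $\sigma$ is continuous and positive. Given also $\lambda_t$, the $\epsilon_{i,t}$ are independent over $i$, have mean zero, and are sub-Gaussian with variance proxy $\bar\sigma^2$.
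\item \emph{(Reference signal).} The functions $f,\phi,\tilde\theta$ are bounded and measurable, $\mu\mapsto f(\mu,\cdot)$ is continuous into $L^2(\Lambda)$, and the coordinates of $\tilde\theta$ are linearly independent in $L^2(\Lambda)$.
\item \emph{(Target).} The function $g$ is continuous. Let $\mathcal G$ be the $\sigma$-field generated by the states and the reference data. Given $\mathcal G$, the $\eta_i$ are independent, with mean zero and variance at most $\bar\sigma^2$.
\end{enumerate}
\end{assumption}

None of the functions in \eqref{eq:model} is known, nor is $d$. No relation between $f$ and $g$ is imposed. Since $\xi_1$ need not be a draw from $P$, the treatment may be confounded by the whole state. Target-only factors are part of $\eta_i$. When $f$ and $g$ are affine in $\mu$, \eqref{eq:model} gives the structural equations of \citet{yang}. Our sampling assumptions differ from theirs, and we do not assume that a good match exists in the sample.

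Let $K_i=(T^{-1/2}\bar F_i,Z_i,X_i)$, and let $\W$ be the simplex of nonnegative donor weights that sum to one. Sums over $i$ run over the donors. The transferred synthetic control is
\begin{equation}
\label{eq:sc}
\hat w\in\arg\min_{w\in\W}\hat Q(w),\qquad \hat Q(w)=\Big\|K_1-\sum_iw_iK_i\Big\|^2,\qquad
\hat\psi^{sc}=Y_1-\sum_i\hat w_iY_i,
\end{equation}
with any measurable choice of minimizer. This is the objective of \citet{yang} with a fixed positive budget vector, which can be absorbed into the units of $Z_i$ and $X_i$. We do not analyze their side constraints or their data-driven choice of budgets.

Let $m_0=\gamma(\xi_1)$ be the counterfactual mean. For $\mathcal G$-measurable weights $w$, define the risk
\[
R(w)=\E\Big[\Big(\sum_iw_iY_i-m_0\Big)^2\Big].
\]
Then $|\E[\hat\psi^{sc}]-\psi_0|^2\le R(\hat w)$ and $\E[(\hat\psi^{sc}-\psi_0)^2]=\E[\eta_1^2]+R(\hat w)$. Thus $R$ bounds the squared bias, and it is the excess error over an oracle that knows $m_0$.

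We describe the reference domain in the Hilbert space $\Hs=L^2(\Lambda)\times\R^{d_r}\times\R^{d_t}$. Put
\[
\Phi(\mu)=(f(\mu,\cdot),0,0),\qquad BV=(\phi^\top Z+\tilde\theta^\top W,\,Z,\,X),\qquad H(\mu,V)=\Phi(\mu)+BV.
\]
The \emph{profile} $H(\xi_i)$ is the noiseless counterpart of $K_i$. The linear map $B$ is injective. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of its range. We call $\Psi=\Pi\Phi$ the \emph{net profile}. It is the part of the effect of $\mu$ on the reference that cannot be imitated by $V$.

\section{Transferable Targets}
\label{sec:char}

Fix the reference model and $\xi_1$. We say that a target $\gamma$ \emph{transfers} if $\sum_i\hat w_iY_i\to m_0$ in probability for every donor law $P$ whose support contains $\xi_1$, and along every sequence with $J\to\infty$ and $\log J/T\to0$.

\begin{definition}
A point $u\in\M$ is \emph{extreme} if the point mass at $u$ is the only probability measure $\nu$ on $\M$ with $\int\Psi\,d\nu=\Psi(u)$.
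\end{definition}

In approximation theory, these points form the Choquet boundary.

\begin{theorem}
\label{thm:char}
Suppose Assumption~\ref{as:model} holds.
\begin{enumerate}
\item[(a)] A target $\gamma$ transfers if and only if $\int\gamma\,d\pi=\gamma(\xi_1)$ for every probability measure $\pi$ on $\M\times\V$ with $\int H\,d\pi=H(\xi_1)$.
\item[(b)] The following are equivalent: (i) every target of the form \eqref{eq:model} transfers; (ii) the single target $|\mu-u|^2$ transfers; (iii) $u$ is extreme.
\end{enumerate}
\end{theorem}

Targets that are affine in the profile always satisfy the condition in (a), which recovers the linear case. Part (b) runs against the usual advice that the treated unit should lie well inside the convex hull of the donors. Overlap is still needed. But a unit whose profile is a mixture of other profiles can be matched by donors that do not resemble it, and a nonlinear target exposes the difference.

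\begin{example}
\label{ex}
Let $d=1$, let there be no covariates, and let $u$ be an interior point. Let $\theta_1,\theta_2$ be linearly independent loadings.
\begin{enumerate}
\item If $f=\theta_1\mu$, then $u$ is not extreme.
\item If $f=\theta_1\mu+\theta_2\mu^2$, then $u$ is extreme. The reference is a linear model with two factors, yet its weights transfer to every continuous $g$.
\item Add to the second model a reference-only factor with loading $\tilde\theta$. If $\tilde\theta$ is outside the span of $\theta_1,\theta_2$, then $u$ remains extreme. If $\tilde\theta=\theta_2$, the net profile is linear in $\mu$ and $u$ is not extreme.
\end{enumerate}
\end{example}

Reference-only factors contribute a non-vanishing term to the bias bound of \citet{yang}. Theorem~\ref{thm:char}(b) shows that, in the present model, they obstruct transfer only through the projection $\Pi$.

The theorem also justifies placebo inference without random assignment. For a donor $j$, let $\hat\psi_j$ be the estimate \eqref{eq:sc} with $j$ in the role of the treated unit and the other $J-1$ donors as controls.

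\begin{corollary}
\label{cor:placebo}
Suppose Assumption~\ref{as:model} holds, $\xi_1$ is in the support of $P$, and $u$ and $P$-almost every $\mu$ are extreme. Suppose the $\eta_i$ are i.i.d.\ from a fixed continuous distribution and independent of $\mathcal G$. Let $\hat q$ be the empirical $(1-\alpha)$-quantile of the $|\hat\psi_j|$. If $J\to\infty$ and $\log J/T\to0$, then $\Pr(|\hat\psi^{sc}-\psi_0|\le\hat q)\to1-\alpha$.
\end{corollary}

\section{Rates for Synthetic Control Data Fusion}
\label{sec:rate}

\subsection{Optimality at Curved Points}

\begin{assumption}[Smoothness and overlap]
\label{as:smooth}
The map $\Phi:\M\to\Hs$ is twice continuously differentiable. The law $P$ has a density on $\M\times\V$ that is bounded above and away from zero.
\end{assumption}

\begin{definition}
An interior point $u$ of $\M$ is \emph{curved} if the derivative $D\Psi(u)$ is injective and there is $a\in\Hs$ with
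\begin{equation}
\label{eq:curved}
\ip{a}{\Psi(\mu)-\Psi(u)}\ge|\mu-u|^2\qquad\text{for all }\mu\in\M.
\end{equation}
\end{definition}

Condition \eqref{eq:curved} says that some combination of the matched variables has a mean that does not depend on $V$ and has a nondegenerate unique minimum at $u$. The analyst does not need to know this combination.

Let $\Gamma$ be the class of targets with $|\beta|\le1$ and $g\in C^2(\M)$, where $|g|$, $|\nabla g|$ and $\|\nabla^2g\|$ are at most $1$. By the \emph{Gaussian case} we mean that the $\epsilon_{i,t}$ are i.i.d.\ $N(0,\sigma^2)$ and the $\eta_i$ are i.i.d.\ $N(0,\sigma_Y^2)$, with $\sigma,\sigma_Y>0$, independently of each other, the states and the $\lambda_t$. Positive constants $c,C$ may depend on the reference model, the noise levels, $P$, $v$, and the set of values of $u$ under consideration. They never depend on $J$, $T$ or $\gamma\in\Gamma$.

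\begin{theorem}
\label{thm:rate}
Suppose Assumptions~\ref{as:model} and~\ref{as:smooth} hold, and let $U$ be a compact set of curved points.
\begin{enumerate}
\item[(a)] For all $J$ and $T$,
\[
\sup_{u\in U,\ \gamma\in\Gamma}R(\hat w)\le C\bigg(J^{-4/(4+d)}+\sqrt{\frac{\log J}{T}}\bigg).
\]
\item[(b)] In the Gaussian case, if $U$ has nonempty interior, every estimator $\tilde m$ satisfies
\[
\sup_{u\in U,\ \gamma\in\Gamma,\ \psi_0\in\R}\E[(\tilde m-m_0)^2]\ge c\Big(J^{-4/(4+d)}+\frac1T\Big).
\]
This holds even if $\tilde m$ may use the reference model and the latent states of the donors.
\end{enumerate}
\end{theorem}

When $T\ge J^{8/(4+d)}\log J$, the synthetic control therefore attains the rate of \citet{stone} for nonparametric regression on an observed $d$-dimensional regressor. It has no bandwidth and does not estimate $\mu_i$ or $d$. Curvature penalizes weight on distant donors, the noise in the reference outcomes penalizes concentrated weights, and the two penalties have the orders of the squared bias and the variance. The dimension of $V$ affects only the constant, because the weights balance $V$ without localizing in it.

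\begin{remark}
The proof gives an inequality that requires neither many donors nor random ones. At a curved point, any $\mathcal G$-measurable $w\in\W$ and any $\gamma\in\Gamma$ satisfy
\[
\E\Big[\Big(\sum_iw_iY_i-m_0\Big)^2\,\Big|\,\mathcal G\Big]\le C\{\hat Q(w)-\sigma^2(\xi_1)+4\Delta\},
\]
where $\Delta$ is the sampling error of Lemma~\ref{lem:gram}, of order $\sqrt{\log J/T}$ for $T\ge\log J$. The excess lack of fit in the reference domain thus controls the error for every smooth target.
\end{remark}

\subsection{Curvature Is Generic}

Curvature looks much stronger than extremality. The next result shows that the two nearly coincide. It is a second-order analogue of the theorem of \citet{stras} that exposed points are dense among extreme points.

\begin{theorem}
\label{thm:generic}
Suppose Assumption~\ref{as:model} holds and $\Phi$ is twice continuously differentiable. The curved points form an open set, and each of them is extreme. If $O\subset\M$ is open in $\R^d$ and consists of extreme points, then the curved points are dense in $O$.
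\end{theorem}

Theorems~\ref{thm:char}--\ref{thm:generic} together give the following statement, which has no geometric hypothesis.

\begin{corollary}[Consistency implies optimality]
Suppose Assumptions~\ref{as:model} and~\ref{as:smooth} hold, and that every target transfers whenever $u$ lies in an open set $O$. Then there is an open dense $O'\subset O$ such that both bounds of Theorem~\ref{thm:rate} hold on every closed ball $U\subset O'$ of positive radius.
\end{corollary}

For a natural class of references, there are no exceptional interior points.

\begin{theorem}
\label{thm:link}
In Assumption~\ref{as:model}, let $f(\mu,\lambda)=\ell(\rho(\lambda)+\theta(\lambda)^\top\mu)$, with $\ell$ real analytic on $\R$. Suppose that, under $\Lambda$, the support of $(\rho,\theta)$ is bounded and has nonempty interior in $\R^{1+d}$, and no nonzero linear combination of the coordinates of $\tilde\theta$ is almost surely a function of $(\rho,\theta)$. If $\ell$ is not affine, every interior point of $\M$ is curved. If $\ell$ is affine, no interior point is extreme.
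\end{theorem}

Under these conditions, a logistic reference, such as a vaccination rate, gives rate-optimal transfer over the whole class $\Gamma$ when $T$ is large. The linear link is the only analytic link for which transfer fails.

\section{Data Fusion with Signed Weights}
\label{sec:signed}

Nonnegativity is usually motivated by interpretability and by protection against overfitting, and regularization is often offered as a substitute (\citealp{di}; \citealp[Remark~1]{yang}). For a penalty $\zeta\ge0$, which may depend on $K_1,\dots,K_{J+1}$, let
\[
w^\zeta\in\arg\min\Big\{\hat Q(w)+\zeta\|w\|^2:\ \sum_iw_i=1\Big\}.
\]

\begin{theorem}
\label{thm:signed}
Suppose Assumptions~\ref{as:model} and~\ref{as:smooth} hold, $u$ is an interior point, $T\ge J^3$, and $J$ is sufficiently large.
\begin{enumerate}
\item[(a)] If $\Phi(\M)$ spans a finite-dimensional space, then $\sup_{\gamma\in\Gamma}R(w^\zeta)\ge c$.
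\item[(b)] If $\Phi$ is real analytic near $u$, then $\sup_{\gamma\in\Gamma}R(w^\zeta)\ge c(\log J)^{-4}$.
\item[(c)] If $\Phi$ is affine, then the nonnegative weights also satisfy $\sup_{\gamma\in\Gamma}R(\hat w)\ge c$.
\end{enumerate}
\end{theorem}

In the second model of Example~\ref{ex}, removing the sign constraint turns a rate-optimal estimator into an inconsistent one. With a logistic link, it turns a polynomial rate into one that is at best logarithmic. No ridge penalty chosen from the reference data repairs this. The theorem does not cover penalties that depend on the distance of each donor from the treated unit.

\section{Instrumented Synthetic Control Data Fusion}
\label{sec:short}

The two bounds in Theorem~\ref{thm:rate} differ in their dependence on $T$. The reason is that $\hat w$ fits the noise of the treated unit, which makes it too sparse. We remove this effect by matching only the inner products with a second group of donors. The use of other units as instruments is borrowed from \citet{zlz} and \citet{shi}.

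Split the donors into two fixed groups $I_1,I_2$ whose sizes differ by at most one. Let $\tilde w$ minimize
\[
\hat M(w)+\|w\|^2,\qquad\text{where}\quad \hat M(w)=\frac1{|I_2|}\sum_{k\in I_2}\Big\langle K_k,\,K_1-\sum_{i\in I_1}w_iK_i\Big\rangle^2,
\]
over the weights in $\W$ that are supported on $I_1$. This is again a quadratic program that uses no knowledge of the model.

\begin{theorem}
\label{thm:short}
Suppose Assumption~\ref{as:model} holds.
\begin{enumerate}
\item[(a)] In the Gaussian case, if $T\ge C\log J$, then $R(\hat w)\ge c/\sqrt{T\log J}$ for every target.
\item[(b)] If Assumption~\ref{as:smooth} holds and $U$ is a compact set of curved points, then for all $J$ and $T$,
\[
\sup_{u\in U,\ \gamma\in\Gamma}R(\tilde w)\le C\Big(J^{-4/(4+d)}+\frac{\log J}{T}\Big).
\]
\end{enumerate}
\end{theorem}

By (a), the square root in Theorem~\ref{thm:rate}(a) cannot be removed. By (b) and Theorem~\ref{thm:rate}(b), the instrumented weights are minimax rate-optimal at curved points for all $J$ and $T$, apart from the factor $\log J$ in the second term.

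\section{Conclusion}
\label{sec:conc}

A reference domain does not have to span the target. In our model, it supports transfer to all targets exactly when it makes the treated unit an extreme point. For smooth and long references with a regular donor density, the ordinary synthetic control is then generically rate-optimal, and it owes this to the nonnegativity of its weights.

The results have limits. As in \citet{yang}, confounding by target-only factors is excluded, and so is any effect of the intervention on the reference domain. The rates concern interior points and large donor pools, and their constants deteriorate as the reference becomes nearly linear. We have not closed the logarithmic gaps in the terms that involve $T$.

\appendix
\section{Proofs}

Write $H_i=H(\xi_i)$, $\tilde H=H-H_1$, $\tilde H_i=\tilde H(\xi_i)$, $\sigma_i=\sigma(\xi_i)$ and $\underline\sigma=\min\sigma>0$. For weights that sum to one, define
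\[
e(w)=\sum_iw_i\tilde H_i,\qquad Q(w)=\|e(w)\|^2+\sum_i\sigma_i^2w_i^2.
\]
On $\W$, the function $Q$ is bounded by a constant. For $\mathcal G$-measurable weights, Assumption~\ref{as:model} gives
\begin{equation}
\label{eq:bv}
\E\Big[\Big(\sum_iw_iY_i-m_0\Big)^2\Big|\mathcal G\Big]=\Big(\sum_iw_i\gamma(\xi_i)-m_0\Big)^2+\sum_iw_i^2\,\mathrm{var}(\eta_i\mid\mathcal G).
\end{equation}

\begin{lemma}
\label{lem:gram}
Let $\Delta=\max_{1\le i,j\le J+1}|\ip{K_i}{K_j}-\ip{H_i}{H_j}-\sigma_i^2\mathbf 1\{i=j\}|$. Conditionally on the states,
\[
\Pr(\Delta>x)\le2(J+1)^2e^{-cT\min(x^2,x)},\qquad \E[\min(\Delta,1)^2]\le C\log J/T.
\]
If $\sum_iw_i=1$, then $|\hat Q(w)-\sigma_1^2-Q(w)|\le4\Delta\|w\|_1^2$. In particular,
\begin{equation}
\label{eq:basic}
Q(\hat w)\le\min_{w\in\W}Q(w)+8\Delta.
\end{equation}
\end{lemma}
\begin{proof}
Given the states, the products $F_{i,t}F_{j,t}$ are independent over $t$ and uniformly sub-exponential. The expression in the definition of $\Delta$ is their centered average. Bernstein's inequality and a union bound give the tail bound, and integrating it gives the moment bound. Expanding $\hat Q(w)$ in the inner products $\ip{K_i}{K_j}$ gives $\sigma_1^2+Q(w)$, with an error of at most $\Delta(1+\|w\|_1)^2\le4\Delta\|w\|_1^2$.
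\end{proof}

\section*{Proof of Theorem \ref{thm:char}}

\paragraph{Sufficiency in (a).}
Fix $\varepsilon>0$. Since $\xi_1$ is in the support of $P$, the number $n$ of donors with $\|\tilde H_i\|\le\varepsilon$ tends to infinity in probability. Equal weights on these donors have $Q\le\varepsilon^2+\bar\sigma^2/n$. By Lemma~\ref{lem:gram}, $Q(\hat w)\to0$ in probability, and hence so do $\|e(\hat w)\|$ and $\|\hat w\|$.

The probability measures on $\M\times\V$ form a weakly compact set, on which $\pi\mapsto\int\tilde H\,d\pi$ and $\pi\mapsto\int\gamma\,d\pi$ are continuous. The hypothesis therefore implies
\[
\sup\Big\{\Big|\int\gamma\,d\pi-m_0\Big|:\Big\|\int\tilde H\,d\pi\Big\|\le\varepsilon\Big\}\to0\qquad\text{as }\varepsilon\downarrow0.
\]
Apply this to $\pi=\sum_i\hat w_i\delta_{\xi_i}$. Both terms in \eqref{eq:bv} tend to zero in probability, which proves the claim.

\paragraph{Necessity in (a).}
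Suppose $\int\tilde H\,d\pi=0$ and $\int\gamma\,d\pi\ne m_0$. After replacing $\pi$ by $(\pi+\delta_{\xi_1})/2$, we may assume that its support contains $\xi_1$. Take $dP\propto\sigma^2\,d\pi$ and $T=J^3$, so that $\Delta=o_p(1/J)$. Let $p_i=\sigma_i^{-2}/\sum_j\sigma_j^{-2}\le C/J$. By the law of large numbers, $\sum_ip_i\gamma(\xi_i)\to\int\gamma\,d\pi$. We show that $\hat w$ is close to $p$.

Since $\sigma_i^2p_i$ does not depend on $i$, weights that sum to one satisfy
\[
Q(w)=\sum_i\sigma_i^2p_i^2+Q_0(w),\qquad Q_0(w)=\|e(w)\|^2+\sum_i\sigma_i^2(w_i-p_i)^2.
\]
Let $\bar H=e(p)$. The vectors $\sigma_i^{-2}\tilde H_i$ are i.i.d.\ with mean zero, so every fixed bounded operator $A$ satisfies
\begin{equation}
\label{eq:A}
J\,\E\|A\bar H\|^2\le C\int\|A\tilde H\|^2d\pi.
\end{equation}
Let $\Omega=\int\tilde H\otimes\tilde H\,d\pi$, whose eigenvalues $\omega_k$ are summable. Fix $\kappa>0$ and set
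\[
b=(\Omega+\kappa I)^{-1}\bar H,\qquad w_i=p_i\{1-\ip{b}{\tilde H_i-\bar H}\}.
\]
By \eqref{eq:A}, $\|b\|=O_p(J^{-1/2})$. Hence $w\in\W$ with probability tending to one, and $\sum_i\sigma_i^2(w_i-p_i)^2=O_p(J^{-2})$. The operator $\hat\Omega=\sum_ip_i\tilde H_i\otimes\tilde H_i-\bar H\otimes\bar H$ converges to $\Omega$ in probability in Hilbert--Schmidt norm. Therefore
\[
e(w)=\bar H-\hat\Omega b=\kappa b+o_p(J^{-1/2}).
\]
Again by \eqref{eq:A}, $J\,\E\|\kappa b\|^2\le C\sum_k\omega_k\kappa^2/(\omega_k+\kappa)^2$, which tends to zero as $\kappa\downarrow0$. Since $\kappa$ was arbitrary, $\min_{\W}Q_0=o_p(1/J)$.

By \eqref{eq:basic}, $Q_0(\hat w)=o_p(1/J)$. Thus $\|\hat w-p\|_1\le\sqrt J\|\hat w-p\|\to0$ and $\|\hat w\|\to0$ in probability. It follows that $\sum_i\hat w_iY_i\to\int\gamma\,d\pi\ne m_0$.

\paragraph{Part (b).}
Let $u$ be extreme and $\int\tilde H\,d\pi=0$. Applying $\Pi$ shows that the $\mu$-marginal of $\pi$ is $\delta_u$. Then $B(\int V\,d\pi-v)=0$, so $\int V\,d\pi=v$ and $\int\gamma\,d\pi=m_0$. Thus (iii) implies (i), which implies (ii).

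If $u$ is not extreme, there are $\nu\ne\delta_u$ and a vector $y$ with $\int\Phi\,d\nu-\Phi(u)=By$. Since $v$ is interior, for small $\varepsilon>0$ the measure $\pi=\{(1-\varepsilon)\delta_u+\varepsilon\nu\}\otimes\delta_{v-\varepsilon y}$ is supported on $\M\times\V$. It has $\int\tilde H\,d\pi=0$ and $\int|\mu-u|^2d\pi>0$. By (a), statement (ii) fails. \qed

\section*{Proof of Corollary \ref{cor:placebo}}

The proof that (iii) implies (i) did not use that $v$ is interior. Apply it conditionally on $\xi_j$, which almost surely lies in the support of $P$ and has extreme $\mu_j$. By dominated convergence, $\Pr(|\hat\psi_j-\eta_j|>\varepsilon)\to0$, with a bound that is the same for all donors $j$. So the fraction of donors with $|\hat\psi_j-\eta_j|>\varepsilon$ tends to zero in probability.

Let $G$ be the continuous distribution function of $|\eta_1|$. It follows that the empirical distribution function of the $|\hat\psi_j|$ converges uniformly to $G$ in probability, and so $G(\hat q)\to1-\alpha$. Also $G(|\hat\psi^{sc}-\psi_0|)=G(|\eta_1|)+o_p(1)$, and $G(|\eta_1|)$ is uniform on $[0,1]$. The claim follows because $G$ is monotone. \qed

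\section*{Proof of Theorem \ref{thm:rate}}

In the next two lemmas, $\Phi$ is $C^2$, and $L\ge1$ bounds the norms of its first and second derivatives. The same bound then holds for $\Psi$.

\begin{lemma}
\label{lem:correct}
Let $u'$ be an interior point at which $D\Psi(u')$ has smallest singular value at least $s>0$. Suppose $a\in\Hs$ and $p\in\R^d$ satisfy $|p|\le s/(2L)$ and
\begin{equation}
\label{eq:almost}
\ip{a}{\Psi(\mu)-\Psi(u')}\ge p^\top(\mu-u')+\tfrac12|\mu-u'|^2\qquad\text{for all }\mu\in\M.
\end{equation}
Then $u'$ is curved, with a vector in \eqref{eq:curved} of norm at most $4\|a\|+2$.
\end{lemma}
\begin{proof}
Choose $b$ with $D\Psi(u')^*b=p$ and $\|b\|\le|p|/s\le1/(2L)$. By Taylor's theorem,
\[
\ip{b}{\Psi(\mu)-\Psi(u')}\le p^\top(\mu-u')+\tfrac14|\mu-u'|^2.
\]
Hence $4(a-b)$ satisfies \eqref{eq:curved} at $u'$.
\end{proof}

\begin{lemma}
\label{lem:key}
The set of curved points is open. If $U$ is a compact set of curved points, then for all $u\in U$ and all probability measures $\pi$ on $\M\times\V$,
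\begin{equation}
\label{eq:key}
\Big|\int(\mu-u)\,d\pi\Big|+\int|\mu-u|^2d\pi+\Big|\int(V-v)\,d\pi\Big|\le C\Big\|\int\tilde H\,d\pi\Big\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $u$ be curved, and let $q(\mu)$ be the left side of \eqref{eq:curved}. Then $\nabla q(u)=0$ and $\nabla^2q(u)\succeq2I$. So $\nabla^2q\succeq I$ on a ball in $\M$ of some radius $r_0$ about $u$. For $u'$ and $\mu$ in this ball, \eqref{eq:almost} holds with $p=\nabla q(u')$. For $\mu$ outside the ball, the difference of the two sides of \eqref{eq:almost} converges uniformly, as $u'\to u$, to $q(\mu)-\frac12|\mu-u|^2\ge r_0^2/2$. Thus \eqref{eq:almost} holds for all $\mu$ once $u'$ is close to $u$. Since $\nabla q(u')\to0$, Lemma~\ref{lem:correct} shows that all such $u'$ are curved, with bounded vectors. This proves openness. By a finite cover, the vector $a$ and the inverse of the smallest singular value of $D\Psi(u)$ can be bounded uniformly on $U$.

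Denote the three integrals on the left of \eqref{eq:key} by $m_1,m_2,m_3$, and let $e=\int\tilde H\,d\pi$. Then $\Pi e=\int\{\Psi(\mu)-\Psi(u)\}d\pi$. Integrating \eqref{eq:curved} gives $m_2\le\|a\|\|e\|$. This is the step that uses nonnegativity. Taylor's theorem gives
\[
\|D\Psi(u)m_1\|\le\|e\|+Lm_2/2,\qquad\|Bm_3\|\le\|e\|+L|m_1|+Lm_2/2.
\]
Since $D\Psi(u)$ and $B$ are injective, \eqref{eq:key} follows.
\end{proof}

\begin{lemma}
\label{lem:oracle}
Under Assumptions~\ref{as:model} and~\ref{as:smooth}, there are weights $w^*\in\W$, depending only on the states, with $\E Q(w^*)\le CJ^{-4/(4+d)}$, uniformly over $u$ in a compact subset of the interior of $\M$. If $\Phi$ is affine, the bound improves to $C/J$.
\end{lemma}
\begin{proof}
Choose $h_0>0$ so that the balls of radius $h_0$ about $u$ and $v$ lie in $\M$ and $\V$. For $h\le h_0$, let $\pi$ be uniform on the product of the $h$-ball about $u$ and the $h_0$-ball about $v$. By symmetry and Taylor's theorem, $\|\int\tilde H\,d\pi\|\le Lh^2/2$, and the integral is zero if $\Phi$ is affine. The ratio $r=d\pi/dP$ satisfies $\int r^2dP\le Ch^{-d}$.

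Let $r_i=r(\xi_i)$ and $\bar r=J^{-1}\sum_ir_i$. Put $w_i^*=r_i/(J\bar r)$ if $\bar r\ge1/2$, and $w_i^*=1/J$ otherwise. By Chebyshev's inequality, $\Pr(\bar r<1/2)\le C/(Jh^d)$. Hence
\[
\E Q(w^*)\le4\E\Big\|\frac1J\sum_ir_i\tilde H_i\Big\|^2+\frac{4\bar\sigma^2}{J}\int r^2dP+\frac{C}{Jh^d}\le4\Big\|\int\tilde H\,d\pi\Big\|^2+\frac{C}{Jh^d}.
\]
Take $h=h_0J^{-1/(4+d)}$ in general, and $h=h_0$ in the affine case.
\end{proof}

\paragraph{Part (a).}
Let $w\in\W$ be $\mathcal G$-measurable and $\gamma\in\Gamma$. A Taylor expansion of $g$ and \eqref{eq:key}, with $\pi=\sum_iw_i\delta_{\xi_i}$, give $|\sum_iw_i\gamma(\xi_i)-m_0|\le C\|e(w)\|$. By \eqref{eq:bv},
\begin{equation}
\label{eq:riskQ}
\E\Big[\Big(\sum_iw_iY_i-m_0\Big)^2\Big|\mathcal G\Big]\le CQ(w).
\end{equation}
Since $Q$ is bounded on $\W$, \eqref{eq:basic} gives $Q(\hat w)\le Q(w^*)+C\min(\Delta,1)$. Take expectations and apply Lemmas~\ref{lem:gram} and~\ref{lem:oracle}.

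\paragraph{Part (b).}
We use the two-point bound \citep[Section~2.2 and Theorem~2.2]{tsy}: if two data distributions have Kullback--Leibler divergence at most $C$ and their values of $m_0$ differ by $s$, then every estimator has mean squared error at least $cs^2$ under one of them. In both pairs below, $\beta=0$ and the values of $\psi_0$ are chosen so that $Y_1$ has the same law. We include the donor states and the $\lambda_t$ in the data. Let $u$ be an interior point of $U$.

Fix a smooth function $\chi$ supported in the unit ball, with $0\le\chi\le\chi(0)=1$. For a small constant $c_0$, the targets
\begin{equation}
\label{eq:bump}
g_h(\mu)=c_0h^2\chi\{(\mu-u)/h\},\qquad0<h\le1,
\end{equation}
belong to $\Gamma$. Compare $g=0$ with $g=g_h$ for $h=J^{-1/(4+d)}$. The divergence is $J\int g_h^2dP/(2\sigma_Y^2)\le CJh^{4+d}=C$, and $s=c_0h^2$. This gives the first term.

Next let $g(\mu)=c_1n^\top(\mu-u)$, for a unit vector $n$ and a small $c_1>0$. Compare the treated values $u$ and $u'=u+c_1n/\sqrt T\in U$. The divergence is $T\|\Phi(u')-\Phi(u)\|^2/(2\sigma^2)\le C$, and $s=c_1^2/\sqrt T$. This gives the second term. \qed

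\section*{Proof of Theorem \ref{thm:generic}}

Openness is part of Lemma~\ref{lem:key}. Integrating \eqref{eq:curved} shows that a curved point is extreme. It remains to prove density.

First, the points at which $D\Psi$ is injective are dense in $O$. To see this, note that $\Psi$ is injective on $O$, because its points are extreme. In any nonempty open subset of $O$, choose a point where the rank of $D\Psi$ is maximal. The rank is constant near that point. If it were less than $d$, the kernels of $D\Psi$ would locally contain a continuous nonvanishing vector field. The map $\Psi$ would be constant along an integral curve of that field, contradicting injectivity.

Now let $u\in O$ have $D\Psi(u)$ injective, and fix $\varepsilon>0$. The set
\[
\mathcal C=\Big\{\Big(\int\{\Psi(\mu)-\Psi(u)\}d\nu,\ \int|\mu-u|^2d\nu\Big):\nu\text{ is a probability measure on }\M\Big\}
\]
is compact and convex in $\Hs\times\R$. Since $u$ is extreme, $\mathcal C$ is disjoint from the closed ray $\{0\}\times[\varepsilon,\infty)$. By strict separation, there are $a\in\Hs$ and $t\in\R$ with $tz-\ip{a}{y}<t\varepsilon$ for all $(y,z)\in\mathcal C$. As $(0,0)\in\mathcal C$, we have $t>0$, and we may rescale so that $t=1$. Taking $\nu=\delta_\mu$ gives
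\[
q(\mu):=\ip{a}{\Psi(\mu)-\Psi(u)}\ge|\mu-u|^2-\varepsilon\qquad\text{for all }\mu\in\M.
\]
Let $u'$ minimize $q(\mu)-\frac12|\mu-u|^2$ over $\M$. The minimum is at most $q(u)=0$, so $|u'-u|^2\le2\varepsilon$. By minimality,
\[
q(\mu)-q(u')\ge\tfrac12|\mu-u|^2-\tfrac12|u'-u|^2=(u'-u)^\top(\mu-u')+\tfrac12|\mu-u'|^2.
\]
This is \eqref{eq:almost} with $p=u'-u$. For small $\varepsilon$, the point $u'$ is interior and the smallest singular value of $D\Psi(u')$ is bounded away from zero, while $|p|\le\sqrt{2\varepsilon}$. By Lemma~\ref{lem:correct}, $u'$ is curved. Hence $u$ is a limit of curved points. \qed

\section*{Proof of Theorem \ref{thm:link}}

If $\ell$ is affine, so is $\Psi$. The uniform law on a small ball about an interior point $u$ then shows that $u$ is not extreme.

Suppose $\ell$ is not affine. Since $(\rho,\theta)$ is bounded, Cauchy's estimates show that $\Phi$ is real analytic. Let $\mathcal S\subset C^2(\M)$ consist of the functions $s_0+\ip{a}{\Psi(\cdot)}$, with $s_0\in\R$ and $a\in\Hs$. We claim that the closure of $\mathcal S$ in $C^2(\M)$ contains all polynomials of degree at most two.

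Let $\mathcal L$ be a continuous linear functional on $C^2(\M)$ that vanishes on $\mathcal S$. It has the form $\mathcal Lq=\sum_{|\alpha|\le2}\int\partial^\alpha q\,d\nu_\alpha$, with finite signed measures $\nu_\alpha$ on $\M$. The function
\[
G(x,y)=\mathcal L[\mu\mapsto\ell(x+y^\top\mu)]
\]
is therefore real analytic on $\R\times\R^d$. By Fubini's theorem, the element $(G(\rho,\theta),0,0)$ of $\Hs$ is orthogonal to $\Pi a$ for every $a$. So it equals $B(Z,X,W)$ for some vector $(Z,X,W)$. This forces $Z=X=0$ and $G(\rho,\theta)=\tilde\theta^\top W$ almost surely. By hypothesis, $W=0$. Thus $G$ vanishes on the support of $(\rho,\theta)$, which contains an open set, and hence everywhere.

Differentiating in $y$ at $y=0$ gives $\ell'(x)\mathcal L[\mu_j]=0$ and $\ell''(x)\mathcal L[\mu_j\mu_k]=0$ for all $x$, where $\mu_j$ here denotes the $j$th coordinate. Neither derivative of $\ell$ vanishes identically, and $\mathcal L[1]=0$. So $\mathcal L$ annihilates the polynomials of degree at most two, and the claim follows from the Hahn--Banach theorem.

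Let $u$ be interior. If $D\Psi(u)y=0$, then $y^\top\nabla q(u)=0$ for every $q$ in the closure of $\mathcal S$. Taking the coordinate functions gives $y=0$, so $D\Psi(u)$ is injective. Approximating $|\mu-u|^2$ gives $q\in\mathcal S$ with $\nabla^2q\succeq I$ on $\M$ and $|\nabla q(u)|$ arbitrarily small. Since $\M$ is convex, \eqref{eq:almost} holds at $u'=u$ with $p=\nabla q(u)$. By Lemma~\ref{lem:correct}, $u$ is curved. \qed

\section*{Proof of Theorem \ref{thm:signed}}

Put $N=1$ in cases (a) and (c), and $N=(\log J)^d$ in case (b). We show that the weights are too diffuse to detect a bump of width of order $N^{-1/d}$.

\paragraph{Comparison weights.}
In cases (a) and (b), there is a function $\kappa$ on $\M$ with
\begin{equation}
\label{eq:kappa}
\int\kappa\,d\mu=1,\qquad\Big\|\int\{\Phi(\mu)-\Phi(u)\}\kappa\,d\mu\Big\|\le CJ^{-1/2},\qquad\int\kappa^2d\mu\le CN.
\end{equation}
In case (a), let $\kappa$ be the $L^2(\M)$-representer of evaluation at $u$ on the finite-dimensional space spanned by $1$ and the coordinates of $\Phi$.

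In case (b), choose a cube centered at $u$ on which the Taylor polynomials of $\Phi$ of degree $k$ have error at most $C2^{-k}$. Let $\kappa$, supported on this cube, be the representer of evaluation at $u$ on the polynomials of degree at most $k$ in each variable. The orthonormal Legendre polynomials are uniformly bounded at the center of their interval, so $\int\kappa^2d\mu\le Ck^d$. The middle quantity in \eqref{eq:kappa} is then at most $C2^{-k}k^{d/2}$. Take $k=\lceil\log_2J\rceil$.

Let $\pi$ be the product of the signed measure $\kappa\,d\mu$ and the uniform law on a fixed ball about $v$. Put $r=d\pi/dP$, $r_i=r(\xi_i)$, $\bar r=J^{-1}\sum_ir_i$ and $w_i^*=(r_i+1-\bar r)/J$. These weights sum to one, and
\[
e(w^*)=\frac1J\sum_ir_i\tilde H_i+(1-\bar r)\frac1J\sum_i\tilde H_i,\qquad\|w^*\|^2\le\frac1J+\frac1{J^2}\sum_ir_i^2.
\]
By \eqref{eq:kappa}, $\E r_i=1$, $\|\E[r_i\tilde H_i]\|\le CJ^{-1/2}$ and $\E r_i^2\le CN$. Hence $\E Q(w^*)\le CN/J$. In case (c), Lemma~\ref{lem:oracle} supplies $w^*\in\W$ with the same bound.

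\paragraph{The fitted weights are diffuse.}
Let $w=w^\zeta$ in cases (a) and (b). In case (c), let $w=\hat w$ and $\zeta=0$. Since $T\ge J^3$, the event $8J\Delta\le\underline\sigma^2$ has probability tending to one. On this event, Lemma~\ref{lem:gram} and the inequality $\|\cdot\|_1^2\le J\|\cdot\|^2$ give $\frac12Q\le\hat Q-\sigma_1^2\le\frac32Q$ for all weights that sum to one. Comparing $w$ with $w^*$,
\[
\Big(\frac{\underline\sigma^2}{2}+\zeta\Big)\|w\|^2\le\frac32Q(w^*)+\zeta\|w^*\|^2\le\Big(\frac32+\frac{\zeta}{\underline\sigma^2}\Big)Q(w^*).
\]
So $\|w\|^2\le3Q(w^*)/\underline\sigma^2$. By Markov's inequality, $\|w\|^2\le C_1N/J$ with probability at least $3/4$ for large $J$.

\paragraph{Conclusion.}
Let $n_h$ be the number of donors with $|\mu_i-u|\le h$. By Markov's inequality, $n_h\le C_2Jh^d$ with probability at least $3/4$. We may take $C_1,C_2\ge1$. Set $h=(4C_1C_2N)^{-1/d}$. With probability at least $1/2$,
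\[
\Big|\sum_iw_i\chi\{(\mu_i-u)/h\}\Big|\le\sqrt{n_h}\,\|w\|\le\frac12.
\]
For the target $g_h$ in \eqref{eq:bump}, equation \eqref{eq:bv} then gives $R(w)\ge c_0^2h^4/8\ge cN^{-4/d}$. \qed

\section*{Proof of Theorem \ref{thm:short}}

\paragraph{Part (a).}
We bound the number of active donors using the degrees-of-freedom identity for projections \citep{mw,px}. Let $z=T^{-1/2}(\epsilon_{1,1},\dots,\epsilon_{1,T},0,0)$ be the noise in $K_1$, and condition on all other random variables. The vector $y=\sum_i\hat w_iK_i$ is the projection of $K_1$ on the convex hull of the donor vectors. Let $k$ be the dimension of the face that contains $y$ in its relative interior.

The projection is Lipschitz. The values of $z$ that lead to a given face form a convex set. On that set $y$ is affine in $z$, and its linear part is the orthogonal projection onto the directions of the face. The boundaries of these finitely many sets are null in $\R^T$. The divergence of $y$ in the first $T$ coordinates is therefore at least $k-d_r-d_t$ almost everywhere. Stein's identity and the Gaussian maximal inequality give
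\[
\frac{\sigma^2}{T}\E[k-d_r-d_t]\le\E\ip{z}{y}\le\E\max_{i\ge2}\ip{z}{K_i}\le\sigma\sqrt{\frac{2\log J}{T}}\ \E\max_{i\ge2}\|K_i\|.
\]
We have $\|K_i\|^2\le C+\Delta$, and Lemma~\ref{lem:gram} gives $\E\Delta\le C$ for $T\ge\log J$. Hence $\E k\le C_3\sqrt{T\log J}$, and $k\le2C_3\sqrt{T\log J}$ with probability at least $1/2$. This bound is less than $T$ when $T>4C_3^2\log J$.

Almost surely, any $T+1$ or fewer of the donor vectors are affinely independent. So a face of dimension $k<T$ contains at most $k+1$ donors. It contains every donor with positive weight, and thus $\|\hat w\|^2\ge1/(k+1)$. By \eqref{eq:bv}, $R(\hat w)\ge\sigma_Y^2\E\|\hat w\|^2\ge c/\sqrt{T\log J}$.

\paragraph{Part (b).}
Let $\Sigma=\int H\otimes H\,dP$. We first show that there is $c_2>0$ with
\begin{equation}
\label{eq:re}
\ip{e}{\Sigma e}\ge c_2\|e\|^2
\end{equation}
for all $u\in U$ and all $e=\int\tilde H\,d\pi$, where $\pi$ is a probability measure. Let $\mathcal K$ be the closed convex hull of the compact set $\{\frac12D^2\Phi(\mu)[n,n]:\mu\in\M,\ |n|\le1\}$. It is compact in $\Hs$. With the notation of Lemma~\ref{lem:key}, Taylor's formula with integral remainder gives
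\[
e=D\Phi(u)m_1+m_2x+Bm_3\qquad\text{for some }x\in\mathcal K.
\]
By \eqref{eq:key}, $|m_1|+m_2+|m_3|\le C\|e\|$. So the unit vectors $e/\|e\|$, for $e\neq0$, form a relatively compact set. They lie in the closed span of $H(\M\times\V)$. The quadratic form of $\Sigma$ is strictly positive on the nonzero vectors of that span, because $H$ is continuous and $P$ has full support. Compactness now gives \eqref{eq:re}.

Let $\hat\Sigma=|I_2|^{-1}\sum_{k\in I_2}H_k\otimes H_k$. By Chebyshev's inequality in Hilbert--Schmidt norm, the event $\mathcal E=\{\|\hat\Sigma-\Sigma\|\le c_2/2\}$ fails with probability at most $C/J$. Only inner products of distinct units enter $\hat M$. So for $w\in\W$ supported on $I_1$,
\[
\big|\hat M(w)^{1/2}-\ip{e(w)}{\hat\Sigma e(w)}^{1/2}\big|\le2\Delta.
\]
Let $w^*$ be the weights of Lemma~\ref{lem:oracle} for the donors in $I_1$. On $\mathcal E$, \eqref{eq:re} and the optimality of $\tilde w$ give
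\[
\frac{c_2}{2}\|e(\tilde w)\|^2+\|\tilde w\|^2\le2\{\hat M(w^*)+\|w^*\|^2\}+8\Delta^2\le C\{Q(w^*)+\Delta^2\}.
\]
Since $Q$ is bounded on $\W$,
\[
\E Q(\tilde w)\le C\{\E Q(w^*)+\E[\min(\Delta,1)^2]+1/J\}.
\]
Lemmas~\ref{lem:gram} and~\ref{lem:oracle} and inequality \eqref{eq:riskQ} complete the proof. \qed

\end{document}
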